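# LIPSCHITZIAN STABILITY FOR STATE CONSTRAINED OPTIMAL CONTROL: DEPENDENT CONSTRAINTS AND ESTIMATES IN $W^{1,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parametric nonlinear optimal control problem with first-order state constraints, for data with Lipschitz continuous second derivatives. Linear independence of the active constraint gradients is replaced by positive independence and constant rank. Constraints may be active at the initial time, and nothing is assumed about the contact set. Under a strong second-order condition, the locally optimal state depends Lipschitz continuously on the perturbation in $L^\infty$, and the control depends Hölder continuously on it in $L^\infty$, with the sharp exponent $1/2$. Suppose in addition that the parameter does not enter the linearly dependent constraints, and that, if some constraints are initially active, it enters neither these nor the initial state. Then the control is Lipschitz stable in $W^{1,1}$ and the set of multipliers is Lipschitz stable in total variation, for perturbations measured in the corresponding norms. This holds in particular under the independence and coercivity conditions of Dontchev and Hager. The proofs rest on a maximum principle for linear systems with arbitrarily large penalty weights.

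**Key words.** optimal control, state constraints, Lipschitzian stability, constant rank, total variation

**AMS subject classifications.** 49K40, 90C31

## 1. Introduction.

The subject of this paper is the parametric problem

$$
\begin{aligned}
&\text{minimize } \int_0^1 h_p(t,x(t),u(t))\,dt\\
&\text{subject to } \dot x=f_p(t,x,u)\ \text{a.e.},\quad x(0)=x_p^0,\\
&\qquad g_p(t,x(t))\le 0\ \text{ for all } t\in[0,1],\quad x\in W^{1,\infty},\ u\in L^\infty .
\end{aligned}\tag{1}
$$

Here $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, $g_p$ has $k$ components, and $p$ ranges over a metric space. We suppose that $g_p(0,x^0_p)\le0$ for each $p$, since otherwise (1) is infeasible.

We write $L^\alpha$, $W^{j,\alpha}$, and $H^1=W^{1,2}$ for the Lebesgue and Sobolev spaces on $[0,1]$. Let $\omega$ be Lebesgue measure plus a unit mass at $t=1$, and let $L^\alpha_\omega$ be the associated spaces. Thus an element of $L^\alpha_\omega$ is an $L^\alpha$ function together with a separate value at $t=1$. The inner products of $L^2$ and $L^2_\omega$ are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\omega$. We also use the weak norm

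$$\|z\|_-=\max_{0\le t\le1}\Big|\int_0^t z(t')\,dt'\Big| .$$

For a matrix $Y$, $Y_i$ is its $i$th row, $Y_F$ consists of the rows with indices in $F$, and $Y^\dagger=Y^{\mathsf T}(YY^{\mathsf T})^{-1}$ when the rows are independent. The letter $c$ stands for a constant that may change from line to line.

Dontchev and Hager [4, Theorem 1.1] proved that the optimal control is Lipschitz stable in $L^2$ and Hölder stable with exponent $2/3$ in $L^\infty$. They assume coercivity, linear independence of the active constraint gradients, and that no constraint is active at $t=0$. We improve this theorem in two directions: the last two assumptions are relaxed, and the Lipschitz estimate is obtained for the time derivative of the control.

Put $H_p(t,x,u,q)=h_p+q^{\mathsf T}f_p$ and $w=(x,u,q)$. The first-order conditions for (1) are

$$\dot x=f_p,\qquad x(0)=x_p^0,\tag{2}$$

$$-\dot q=\nabla_xH_p+\nabla_xg_p^{\mathsf T}\mu,\qquad q(1)=\nabla_xg_p(1,x(1))^{\mathsf T}\mu(1),\tag{3}$$

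$$0=\nabla_uH_p,\tag{4}$$

$$g_p\le0,\qquad \mu\ge0,\qquad \mu^{\mathsf T}g_p=0\quad\omega\text{-a.e.}\tag{5}$$

A Lipschitz continuous $w$ is an *extremal* for $p$ if the set $\Lambda_p(w)$ of those $\mu\in L^\infty_\omega$ that satisfy (2)–(5) is nonempty. The multiplier of the state constraint is the measure $\mu\,d\omega$, so the $L^1_\omega$ norm measures multipliers in total variation. We fix an extremal $w_*$ for a reference value $p_*$; the subscript $*$ always refers to this pair.

*Smoothness.* On an open set containing the graph of $(x_*,u_*)$, the functions $f_p$, $g_p$, $h_p$ are $C^2$ in $(t,x,u)$, and their second derivatives are Lipschitz continuous with a constant independent of $p$. As $p\to p_*$, these functions and their first two derivatives converge uniformly to those for $p_*$, and $x^0_p\to x^0_*$.

Given $p$, $w$, and $\mu$, we evaluate along $w$ the matrices

$$A=\nabla_xf_p,\quad B=\nabla_uf_p,\quad K=\nabla_xg_p,\quad M=\nabla_{xu}H_p,\quad R=\nabla_{uu}H_p .$$

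We define $Q\in L^\infty_\omega$ by $Q=\nabla_{xx}(H_p+\mu^{\mathsf T}g_p)$ on $[0,1)$ and $Q(1)=\nabla_{xx}(\mu(1)^{\mathsf T}g_p)$, and we put

$$\mathcal B(\xi,v)=\langle\xi,Q\xi\rangle_\omega+2\langle\xi,Mv\rangle+\langle v,Rv\rangle,\tag{6}$$

$$\mathcal M=\{(\xi,v)\in H^1\times L^2:\ \dot\xi=A\xi+Bv,\ \xi(0)=0\}.$$

Let $\mathcal A(t)=\{i: g_*(t,x_*(t))_i=0\}$ be the reference active set.

*Constant rank at $\mathcal A$.* For each $t\in[0,1]$:

- (C1) $z^{\mathsf T}K_*(t)_{\mathcal A(t)}B_*(t)\ne0$ for every nonzero $z\ge0$;
- (C2) $K_*(t)_{\mathcal A(t)}B_*(t)$ and $K_*(t)_{\mathcal A(t)}$ have the same rank;
- (C3) for each $F\subset\mathcal A(t)$, the rank of $\nabla_xg_p(t',x)_F$ is constant for $(t',x,p)$ near $(t,x_*(t),p_*)$.

Condition (C1) is positive independence, and (C2) says that the constraints are jointly of first order. All three conditions follow from the uniform independence condition of [4]. They also hold for $g_p=Cx-d_p(t)$ whenever $B_*$ has rank $n$ and $Cx<d_*(t)$ is solvable for each $t$. This covers polyhedra with degenerate vertices, such as the $\ell^1$ ball in $\mathbf R^3$, where independence fails.

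*Second-order condition.* $R_*(t)$ is positive definite for each $t$. For each $\mu\in\Lambda_*(w_*)$, the form $\mathcal B$ associated with $(p_*,w_*,\mu)$ is positive at every nonzero $(\xi,v)\in\mathcal M_*$ such that $\mu_i(K_*)_i\xi=0$ $\omega$-a.e. for all $i$.

Perturbations are measured by residuals. Let $w_1$ be an extremal for $p_1$ with multiplier $\mu_1$. Let $[\,\cdot\,]$ denote the value for $p_1$ minus the value for $p_2$, both taken along $w_1$. The residual $\pi=(a,s,r,b,y)$ is

$$a=[f],\quad s=[\nabla_xH]+[\nabla_xg]^{\mathsf T}\mu_1,\quad r=[\nabla_uH],\quad b=[g],\quad y=[x^0],\tag{7}$$

with $s(1)=[\nabla_xg]^{\mathsf T}\mu_1(1)$. We use three norms:

$$
\begin{aligned}
E_0(\pi)&=\|a\|_-+\|s\|_-+|s(1)|+\|r\|_-+\|b\|_{L^\infty}+|y|,\\
E_1(\pi)&=\|a\|_{W^{1,1}}+\|s\|_{L^1_\omega}+\|r\|_{W^{1,1}}+\|b\|_{W^{2,1}}+|y|,\\
E_2(\pi)&=\|a\|_{L^2}+\|s\|_{L^1_\omega}+\|r\|_{L^2}+\|b\|_{H^1}+|y|.
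\end{aligned}
$$

**THEOREM 1.1.** *Assume smoothness, constant rank at $\mathcal A$, and the second-order condition. There are constants $\delta,c>0$ and a neighborhood $V$ of $p_*$ such that each $p\in V$ has exactly one extremal $w=(x,u,q)$ with $\|w-w_*\|_{L^\infty}\le\delta$. Its $W^{1,\infty}$ norm and the $L^\infty_\omega$ norms of its multipliers are at most $c$. The pair $(x,u)$ is the only minimizer of* (1) *among the feasible pairs within $L^\infty$ distance $\delta$ of $(x_*,u_*)$. If $w_1,w_2$ correspond to $p_1,p_2\in V$, and $\pi$ is the residual* (7) *formed with any $\mu_1\in\Lambda_{p_1}(w_1)$, then*

$$\|x_1-x_2\|_{L^\infty}+\|u_1-u_2\|_-+\|q_1-q_2\|_-\le cE_0(\pi),\tag{8}$$

$$\|u_1-u_2\|_{L^\infty}+\|q_1-q_2\|_{L^\infty}\le cE_0(\pi)^{1/2}.\tag{9}$$

The norm $E_0$ contains no derivative of $b$, so (8) gives new information even when the constraints are independent.

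The exponent in (9) cannot be raised in this generality, but the loss has only two sources. Call constraint $i$ *degenerate* if, for some $t$ with $i\in\mathcal A(t)$, the row $K_*(t)_i$ is a linear combination of the other active rows.

*Compatibility.* The degenerate constraints do not depend on $p$. If $\mathcal A(0)\neq\emptyset$, then neither $x_p^0$ nor the constraints in $\mathcal A(0)$ depend on $p$.

**THEOREM 1.2.** *In the setting of Theorem* 1.1, *assume also compatibility. Then for each $\mu_1\in\Lambda_{p_1}(w_1)$ there is $\mu_2\in\Lambda_{p_2}(w_2)$ such that*

$$\|x_1-x_2\|_{W^{2,1}}+\|u_1-u_2\|_{W^{1,1}}+\|q_1-q_2\|_{W^{1,1}}+\|\mu_1-\mu_2\|_{L^1_\omega}\le cE_1(\pi).\tag{10}$$

*Moreover,*

$$\|x_1-x_2\|_{H^1}+\|u_1-u_2\|_{L^2}+\|q_1-q_2\|_{L^2}\le cE_2(\pi).\tag{11}$$

If the data are Lipschitz functions of $p$ in the $C^2$ norm, then each $E_j(\pi)$ is at most $c\operatorname{dist}(p_1,p_2)$. In that case Theorem 1.2 says that the control is a Lipschitz function of $p$ with values in $W^{1,1}\subset L^\infty$, and that the multiplier set is Lipschitz in the Hausdorff metric of $L^1_\omega$.

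The variables $\psi,\nu$ of [4] are related to ours by $q=\psi-K^{\mathsf T}\nu$, $\mu=\dot\nu$ on $[0,1)$, and $\mu(1)=-\nu(1)$. Integrating the terms $\nu_i\frac{d}{dt}(\xi^{\mathsf T}\nabla_{xx}g_i\,\xi)$ by parts shows that the quadratic form of [4] equals $\mathcal B/2$ on $\mathcal M_*$. Under uniform independence the multiplier is unique, so the coercivity condition of [4] implies our second-order condition (see [4, Lemma 3.7] for $R_*$). Compatibility is then automatic. Hence *both theorems apply under the hypotheses of* [4, Theorem 1.1] *and the smoothness condition above*. The latter asks for Lipschitz continuous second derivatives of $f_p$ and $h_p$, which [4] does not require.

Section 2 contains the maximum principle on which both theorems depend. They are proved in sections 3 and 4. Section 5 shows by examples that the estimates are sharp, and section 6 discusses earlier work.

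## 2. A maximum principle for dependent constraints.

This section concerns a linear system with weights $\sigma_i\ge0$. The essential point is that no constant depends on the weights.

Let $S=[t',t'']$. In this section only, $\omega$ is Lebesgue measure on $S$ plus a unit mass at $t''$. Let $T:S\to\mathbf R^{k\times d}$ have the following properties.

- (T1) $\|T\|_{W^{2,\infty}}\le L$.
- (T2) For each $F\subset\{1,\dots,k\}$, the rank of $T_F(t)$ is a number $\operatorname{rk}F$ independent of $t$, and the nonzero singular values of $T_F(t)$ are at least $\kappa>0$.

**LEMMA 2.1.** *There are $\ell,C>0$, depending only on $k,d,L,\kappa$, with the following property. Suppose that $t''-t'\le\ell$, that $\sigma_i,\beta_i\in L^\infty_\omega$ with $\sigma_i\ge0$, and that $\phi\in W^{2,\infty}$ satisfies*

$$\ddot\phi=\Sigma\ \text{ a.e.},\quad \phi(t')=0,\quad -\dot\phi(t'')=\Sigma(t''),\qquad \Sigma=\sum_i\sigma_iT_i^{\mathsf T}(T_i\phi-\beta_i).\tag{12}$$

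*Then $\|\phi\|_{L^\infty}\le C\max_i\|\beta_i\|_{L^\infty_\omega}$.*

*Proof.* Let $P_F(t)$ be the orthogonal projector onto $\ker T_F(t)$, with $P_\emptyset=\mathrm{Id}$. By (T2), one subset $F'\subset F$ gives a row basis of $T_F(t)$ for all $t$, and $P_F=\mathrm{Id}-T_{F'}^\dagger T_{F'}$. Hence $\|P_F\|_{W^{2,\infty}}\le L_1$, where $L_1$ depends only on $k,d,L,\kappa$.

If $\operatorname{rk}(F\cup\{i\})=\operatorname{rk}F$, then $T_iP_F=0$. Otherwise $T_iP_F$ is a combination of the independent rows of $T_{F'\cup\{i\}}$ in which $T_i$ has coefficient one. In that case $|T_iP_F|\ge\kappa$, and

$$|P_F\phi|^2-|P_{F\cup\{i\}}\phi|^2=\frac{(T_iP_F\phi)^2}{|T_iP_F|^2}\le\kappa^{-2}(T_iP_F\phi)^2.\tag{13}$$

Put $\Gamma_0=0$ and $\Gamma_j=\frac12(2+L^2/\kappa^2)^{j-d}$ for $1\le j\le d$. Then $\kappa^2(\Gamma_{j+1}-\Gamma_j)>L^2\Gamma_j$, so we can fix $\theta\in(0,1)$ such that

$$\kappa\sqrt{\Gamma_{j+1}-\Gamma_j-6\theta}>L\sqrt{\Gamma_j+3\theta}+(L+1)\theta,\qquad 0\le j<d.\tag{14}$$

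Take $C=1/\theta$ and $\ell=\min\{1,\theta/(4L_1)\}$. If the assertion fails, then after scaling we have $\|\phi\|_{L^\infty}=1$ and $|\beta_i|\le\theta$ $\omega$-a.e.

To compensate for the time dependence of $P_F$, define $e_F$ by

$$e_F(t')=0,\qquad \dot e_F(t)=2\dot P_F(t)\phi(t)-\dot P_F(t'')\phi(t'')+\int_t^{t''}\ddot P_F\phi ,$$

and put $z_F=P_F\phi-e_F$. Then $z_\emptyset=\phi$, and differentiation gives

$$\ddot z_F=P_F\Sigma\ \text{ a.e.},\qquad z_F(t')=0,\qquad -\dot z_F(t'')=(P_F\Sigma)(t'').\tag{15}$$

Also $|e_F|\le4L_1\ell\le\theta$, so $|z_F|^2$ and $|P_F\phi|^2$ differ by at most $3\theta$.

Consider the continuous function

$$\Psi(t)=\max_F\big(|z_F(t)|^2+\Gamma_{\operatorname{rk}F}\big).$$

We have $\Psi(t')\le1/2$ and $\max\Psi\ge1$. Hence the smallest maximizer $\bar t$ of $\Psi$ satisfies $\bar t>t'$. Let $F$ attain the maximum defining $\Psi(\bar t)$, and put $j=\operatorname{rk}F$. Comparing $F$ with $\emptyset$ gives, at $\bar t$,

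$$|\phi-P_F\phi|^2=|\phi|^2-|P_F\phi|^2\le\Gamma_j+3\theta .$$

Let $i$ be any index with $\operatorname{rk}(F\cup\{i\})=j+1$. Comparing $F$ with $F\cup\{i\}$ shows that the left side of (13) is at least $\Gamma_{j+1}-\Gamma_j-6\theta$ at $\bar t$. By (13) and (14),

$$|T_iP_F\phi|>|T_i(\phi-P_F\phi)|+(L+1)\theta$$

at $\bar t$, and therefore near $\bar t$. It follows that both $T_i\phi-\beta_i$ and $T_iP_Fz_F=T_iP_F\phi-T_iP_Fe_F$ have the sign of $T_iP_F\phi$ near $\bar t$. For all remaining indices, $T_iP_F=0$. Thus

$$z_F^{\mathsf T}P_F\Sigma=\sum_i\sigma_i\,(T_iP_Fz_F)(T_i\phi-\beta_i)\ge0\qquad\omega\text{-a.e. near }\bar t.\tag{16}$$

By (15) and (16), $|z_F|^2$ is convex near $\bar t$. If $\bar t<t''$, its derivative at $\bar t$ is zero, because $\bar t$ maximizes it. If $\bar t=t''$, this derivative is nonpositive by (15) and (16). In both cases $|z_F(t)|^2\ge|z_F(\bar t)|^2$ for $t$ slightly less than $\bar t$. Then $\Psi(t)\ge\Psi(\bar t)$, contrary to the choice of $\bar t$. □

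We use the lemma in the following dual form.

**THEOREM 2.2.** *Let $\ell$, $C$, $S$, and $\sigma_i$ be as in Lemma* 2.1, *and let $e\in L^\infty_\omega$. Suppose that $z\in W^{2,\infty}$ and $\eta_i=\sigma_iT_iz$ satisfy*

$$\ddot z=T^{\mathsf T}\eta+e\ \text{ a.e.},\qquad z(t')=0,\qquad-\dot z(t'')=(T^{\mathsf T}\eta+e)(t'').\tag{17}$$

*Then $\sum_i\|\eta_i\|_{L^1_\omega}\le C\|e\|_{L^1_\omega}$.*

*Proof.* Put $\beta_i=\operatorname{sign}(T_iz)$. Let $\phi$ minimize

$$\int_S|\dot\phi|^2dt+\sum_i\int_S\sigma_i(T_i\phi-\beta_i)^2d\omega$$

over $\phi\in H^1$ with $\phi(t')=0$. Then $\phi\in W^{2,\infty}$ solves (12), so $\|\phi\|_{L^\infty}\le C$. Integrating $\dot z^{\mathsf T}\dot\phi$ by parts, once with (17) and once with (12), we obtain

$$\langle T^{\mathsf T}\eta+e,\phi\rangle_\omega=\langle\Sigma,z\rangle_\omega=\langle\eta,T\phi-\beta\rangle_\omega .$$

Hence $\sum_i\|\eta_i\|_{L^1_\omega}=\langle\eta,\beta\rangle_\omega=-\langle e,\phi\rangle_\omega\le C\|e\|_{L^1_\omega}$. □

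## 3. Lipschitzian stability of the state.

Throughout this section the hypotheses of Theorem 1.1 hold. We replace (5) by a smooth equation and connect an extremal for $p_1$ to a solution for $p_2$ by a path. Theorem 2.2 yields a bound for the derivative of this path that does not depend on the smoothing parameter.

The number $\delta\le1/2$ will be reduced finitely many times, and each lemma is asserted for all sufficiently small $\delta$. Constants obtained at one stage remain valid when $\delta$ is reduced.

**LEMMA 3.1.** *There are $\rho,\kappa>0$, relatively open intervals $O_1,\dots,O_l$ covering $[0,1]$, and points $t_j\in O_j$, with $t_1=0$ and $0\notin O_j$ for $j>1$, such that the following holds. Put*

$$J_j=\mathcal A(t_j),\qquad I(t)=\{i:g_*(t,x_*(t))_i\ge-\rho\}.$$

*If $\operatorname{dist}(p,p_*)\le\delta$, $\|w-w_*\|_{L^\infty}\le\delta$ with $w$ continuous, and $t\in O_j$, then:*

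(a) *$I(t)\subset J_j$, and the eigenvalues of $R(t)$ are at least $\kappa$.*

(b) *For each $F\subset J_j$, the matrix $K_F(t)$ has the rank of $K_*(t_j)_F$, and its nonzero singular values are at least $\kappa$.*

(c) *$|z^{\mathsf T}K_F(t)B(t)|\ge\kappa|z|$ if $F=J_j$ and $z\ge0$. The same bound holds for all $z$ if $F\subset J_j$ and the rows of $K_*(t_j)_F$ are independent.*

*Proof.* Fix a time $t_0$ and put $J=\mathcal A(t_0)$. At $(t_0,w_*(t_0),p_*)$, the first bound in (c) holds for some $\kappa>0$ by (C1). So does the second, since (C2) means that right multiplication by $B_*(t_0)$ is injective on the row space of $K_*(t_0)_J$. With a smaller $\kappa$, both bounds persist in a neighborhood. Property (b) holds in a neighborhood by (C3) and the continuity of singular values, and (a) holds by continuity. For $t_0>0$ choose the interval so that it excludes $0$. Now take a finite subcover and the smallest of the constants. □

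Fix a smooth partition of unity $\chi_j$ subordinate to the $O_j$. Fix also sets $F_j\subset J_j$ such that $K_*(t_j)_{F_j}$ is a row basis of $K_*(t_j)_{J_j}$, and write $K^j=K_{F_j}$. By (b), the rows of $K^j(t)$ form a row basis of $K_{J_j}(t)$ throughout $O_j$. Terms involving an empty $F_j$ are understood to be zero.

Let $\Pi=W^{1,\infty}\times L^\infty_\omega\times W^{1,\infty}\times W^{2,\infty}\times\mathbf R^n$. For $\pi=(a,s,r,b,y)\in\Pi$, $\epsilon>0$, and $0\le\lambda\in L^\infty_\omega$, consider the regularized system

$$\dot x=f_p+a,\qquad x(0)=x^0_p+y,\tag{18}$$

$$-\dot q=\nabla_xH_p+K^{\mathsf T}\mu+s,\qquad q(1)=(K^{\mathsf T}\mu+s)(1),\tag{19}$$

$$0=\nabla_uH_p+r,\tag{20}$$

$$\mu_i=\big(\sqrt{\lambda_i}+\gamma_i/\epsilon\big)_+^2,\qquad \gamma=g_p(t,x)+b .\tag{21}$$

Suppose that $\operatorname{dist}(p,p_*)\le\delta$ and $\|w-w_*\|_{L^\infty}\le\delta$.

- We call $(w,\mu)$ an *exact $\delta$-solution* if $w$ is an extremal for $p$ and $\mu\in\Lambda_p(w)$. In this case we set $\pi=0$, $\epsilon=0$, and $\gamma=g_p(t,x)$.
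- We call it a *regularized $\delta$-solution* if $w$ is continuous, (18)–(21) hold, and
$$0<\epsilon\le\delta,\qquad\|\pi\|_\Pi\le\delta,\qquad\gamma(0)\le0,\qquad\|\lambda\|_{L^\infty_\omega}\le c_0 .$$

The constant $c_0$ comes from the first assertion of the next lemma. No constant below depends on the particular $\delta$-solution, and in particular none depends on $\epsilon$.

**LEMMA 3.2.** *There is $c_0$ such that $\|\mu\|_{L^\infty_\omega}\le c_0$ for every exact $\delta$-solution. Every $\delta$-solution satisfies $\mu_i(t)=0$ for $i\notin I(t)$, and*

$$\|\mu\|_{L^\infty_\omega}+\|w\|_{W^{1,\infty}}+\|x\|_{W^{2,\infty}}\le c,\qquad\gamma_i\le c\epsilon,\qquad\mu_i|\gamma_i|\le c\epsilon .$$

*Consequently $A,B,M,R,R^{-1}$ are uniformly bounded in $W^{1,\infty}$, $K$ in $W^{2,\infty}$, and $Q$ in $L^\infty_\omega$.*

*Proof.* Consider first any continuous solution of (18)–(20) that is within $\delta$ of the reference, with $\|\pi\|_\Pi\le\delta$ and with a bounded $\mu\ge0$ such that $\mu(t)$ is supported in $I(t)$. Then $x$ and $q$ are Lipschitz continuous. So is $u$, by the implicit function theorem applied to (20). Differentiating (20) once and $\gamma$ twice gives

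$$\dot u=R^{-1}B^{\mathsf T}K^{\mathsf T}\mu+O(1),\qquad\ddot\gamma=N\mu+O(1),\qquad N=KBR^{-1}B^{\mathsf T}K^{\mathsf T},\tag{22}$$

where the terms $O(1)$ are bounded independently of $\mu$. By Lemma 3.1(c), there is $\kappa'>0$ with

$$z^{\mathsf T}N(t)z\ge\kappa'|z|^2\quad\text{for all } z\ge0\text{ supported in }I(t).\tag{23}$$

The same lemma and the terminal condition in (19) give $|\mu(1)|\le c$.

For an exact solution, $\mu_i(t)>0$ implies $\gamma_i(t)=0$, and hence $i\in I(t)$. Since $\ddot\gamma_i=0$ a.e. on $\{\gamma_i=0\}$, we have $0=\mu^{\mathsf T}\ddot\gamma\ge\kappa'|\mu|^2-c|\mu|$ a.e. This determines $c_0$.

For a regularized solution, $\mu_i(t)>0$ implies $\gamma_i(t)>-\epsilon\sqrt{c_0}$, so again $i\in I(t)$ when $\delta$ is small. Put $z_i=(\gamma_i/\epsilon)_+^2$ and $\Phi=\sum_i(\gamma_i/\epsilon)_+^3$. By (21),

$$0\le\mu_i-z_i\le c_0+2\sqrt{c_0z_i}.$$

Together with (22) and (23), this yields

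$$\tfrac{\epsilon}{3}\,\ddot\Phi\ge z^{\mathsf T}\ddot\gamma\ge\kappa'|z|^2-c|z|\big(1+|z|^{1/2}\big)\quad\text{a.e.}$$

So there is a constant $c'$ such that $\Phi$ is convex on every interval where $\Phi>c'$. Since $\Phi(0)=0$ and $z_i(1)\le\mu_i(1)\le c$, it follows that $\Phi\le c$ on $[0,1]$. Therefore $\gamma_i\le c\epsilon$ and $\mu_i\le c$, and $|\gamma_i|\le c\epsilon$ wherever $\mu_i>0$.

The remaining bounds follow from (18), (19), (22), and smoothness. □

For a $\delta$-solution, put $\mathcal S(\xi)=\sum_i\int\mu_i|K_i\xi|\,d\omega$.

**LEMMA 3.3.** *There is $\alpha>0$ such that, for every $\delta$-solution,*

$$\mathcal B(\xi,v)+\alpha^{-1}\mathcal S(\xi)^2\ge\alpha\|v\|_{L^2}^2\quad\text{for all }(\xi,v)\in\mathcal M.\tag{24}$$

*Proof.* Otherwise there are $(1/\nu)$-solutions $(w_\nu,\mu_\nu)$ and pairs $(\xi_\nu,v_\nu)\in\mathcal M_\nu$ with $\|v_\nu\|_{L^2}=1$ and

$$\mathcal B_\nu(\xi_\nu,v_\nu)+\nu\,\mathcal S_\nu(\xi_\nu)^2<1/\nu .$$

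Along a subsequence, $\mu_\nu\to\mu$ weakly$^*$ in $L^\infty_\omega$, $v_\nu\to v$ weakly in $L^2$, and $\xi_\nu\to\xi$ uniformly, with $(\xi,v)\in\mathcal M_*$. Passing to the limit in the integrated form of (19) and in $\mu_{\nu,i}|\gamma_{\nu,i}|\le c/\nu$ shows that $\mu\in\Lambda_*(w_*)$.

The numbers $\mathcal B_\nu(\xi_\nu,v_\nu)$ are bounded, so $\mathcal S_\nu(\xi_\nu)\to0$. Hence $\mu_i(K_*)_i\xi=0$ $\omega$-a.e. If $\mathcal B$ is the form associated with $(p_*,w_*,\mu)$, then

$$\mathcal B_\nu(\xi_\nu,v_\nu)-\langle v_\nu,R_*v_\nu\rangle\to\mathcal B(\xi,v)-\langle v,R_*v\rangle .$$

Weak lower semicontinuity gives $\mathcal B(\xi,v)\le0$, so $(\xi,v)=0$ by the second-order condition. The last display then gives $\liminf\mathcal B_\nu(\xi_\nu,v_\nu)\ge\kappa$, a contradiction. □

**LEMMA 3.4.** *For every $\delta$-solution and every $a\in L^2$, there is a pair $(\xi,v)$ such that*

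$$\dot\xi=A\xi+Bv+a,\qquad\xi(0)=0,\qquad K_i(t)\xi(t)=0\ \text{ for } i\in I(t),$$

*and $\|\xi\|_{H^1}+\|v\|_{L^2}\le c\|a\|_{L^2}$.*

*Proof.* Put $D=\sum_j\chi_j(K^jB)^\dagger K^j$ and $Z=\mathrm{Id}-BD$. By Lemmas 3.1 and 3.2, these matrices are bounded in $W^{1,\infty}$. If $i\in I(t)$ and $\chi_j(t)\ne0$, then $K_i(t)$ is a combination of the rows of $K^j(t)$, so $K_iB(K^jB)^\dagger K^j=K_i$ at $t$. Hence $K_i(t)Z(t)=0$ for $i\in I(t)$.

Solve $\dot z=(AZ-\dot Z)z+a$ with $z(0)=0$, and take $\xi=Zz$, $v=-D\dot z$. Then $\dot\xi=\dot Zz+\dot z+Bv=A\xi+Bv+a$, and Gronwall's lemma gives the bound. □

We call this pair the *lift* of $a$.

**LEMMA 3.5.** *If $(w,\mu)$ is an exact $\delta$-solution for $p$, then $(x,u)$ is the only minimizer of* (1) *among the feasible pairs within $L^\infty$ distance $\delta$ of $(x_*,u_*)$. Any two exact $\delta$-solutions for the same $p$ have the same $w$.*

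*Proof.* Let $(x',u')$ be such a feasible pair. Put $v=u'-u$, and choose $\xi$ so that $(\xi,v)\in\mathcal M$. By Gronwall's lemma,

$$\|x'-x\|_{L^\infty}\le c\|v\|_{L^2},\qquad\|x'-x-\xi\|_{L^\infty}\le c\|v\|_{L^2}^2 .$$

Put $\Theta=-\langle\mu,g_p(\cdot,x')\rangle_\omega\ge0$. Since $g_p(t,x(t))_i=0$ where $\mu_i>0$, we have $\Theta\le c\delta$ and $\mathcal S(\xi)\le\Theta+c\|v\|^2_{L^2}$. Therefore

$$\mathcal S(\xi)^2\le c\delta\big(\Theta+\|v\|_{L^2}^2\big).$$

Expand the Lagrangian $\int(H_p-q^{\mathsf T}\dot x)\,dt+\langle\mu,g_p\rangle_\omega$ to second order at $(x,u)$. Its linear terms vanish by (3) and (4). So the cost of $(x',u')$ exceeds that of $(x,u)$ by at least

$$\Theta+\tfrac12\mathcal B(\xi,v)-c\delta\|v\|_{L^2}^2\ \ge\ (1-c\delta)\Theta+(\alpha/2-c\delta)\|v\|_{L^2}^2,$$

where we used (24). For small $\delta$ this proves the first assertion.

Two exact $\delta$-solutions for $p$ therefore have the same $(x,u)$. The differences $\zeta$ of their costates and $\eta$ of their multipliers satisfy

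$$-\dot\zeta=A^{\mathsf T}\zeta+K^{\mathsf T}\eta,\qquad\zeta(1)=(K^{\mathsf T}\eta)(1),\qquad B^{\mathsf T}\zeta=0 .$$

If $(\xi,v)$ is the lift of $\zeta$, integration by parts gives $\|\zeta\|^2_{L^2}=\langle\eta,K\xi\rangle_\omega=0$. □

Now fix a regularized $\delta$-solution and put $\sigma_i=2\sqrt{\mu_i}/\epsilon$. Note that $\sigma_i(t)=0$ for $i\notin I(t)$. The linearization of (18)–(21), with arbitrary data $\pi=(a,s,r,b,y)\in\Pi$, is

$$\dot\xi=A\xi+Bv+a,\qquad\xi(0)=y,\tag{25}$$

$$-\dot\zeta=A^{\mathsf T}\zeta+Q\xi+Mv+K^{\mathsf T}\eta+s,\qquad\zeta(1)=(Q\xi+K^{\mathsf T}\eta+s)(1),\tag{26}$$

$$0=Rv+M^{\mathsf T}\xi+B^{\mathsf T}\zeta+r,\tag{27}$$

$$\eta_i=\sigma_i(K_i\xi+b_i).\tag{28}$$

Let $\mathcal B(\xi,v;\xi',v')$ be the symmetric bilinear form of (6). If $\dot\xi'=A\xi'+Bv'+a'$, then integration by parts in (26), together with (27), gives

$$\langle\zeta,a'\rangle+\zeta(0)^{\mathsf T}\xi'(0)=\mathcal B(\xi,v;\xi',v')+\langle K^{\mathsf T}\eta+s,\xi'\rangle_\omega+\langle r,v'\rangle.\tag{29}$$

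**LEMMA 3.6.** *The system* (25)–(28) *has a unique solution, and $(\xi,v,\zeta)\in W^{2,\infty}\times W^{1,\infty}\times W^{1,\infty}$. If $b=0$ and $y=0$, then*

$$\|\xi\|_{H^1}+\|v\|_{L^2}+\|\zeta\|_{L^2}\le cE_2(\pi),\tag{30}$$

$$\|\xi\|_{W^{2,1}}+\|v\|_{W^{1,1}}+\|\zeta\|_{W^{1,1}}+\|\eta\|_{L^1_\omega}\le cE_1(\pi).\tag{31}$$

*Proof.* By the Cauchy–Schwarz inequality and the bound on $\mu$, we have $\mathcal S(\xi)^2\le c\epsilon\sum_i\int\sigma_i(K_i\xi)^2d\omega$. Hence, for small $\delta$, (24) implies

$$\mathcal B(\xi,v)+\sum_i\int\sigma_i(K_i\xi)^2d\omega\ge\alpha\|v\|^2_{L^2}\quad\text{on }\mathcal M.\tag{32}$$

Equations (26)–(28) are the optimality conditions for minimizing

$$\tfrac12\mathcal B(\xi,v)+\tfrac12\sum_i\int\sigma_i(K_i\xi+b_i)^2d\omega+\langle s,\xi\rangle_\omega+\langle r,v\rangle$$

subject to (25). This problem is strongly convex by (32), which gives existence and uniqueness. The stated regularity follows from the equations.

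Now let $b=0$ and $y=0$. Let $(\xi',v')\in\mathcal M$ be $(\xi,v)$ minus the lift of $a$. Then $\eta_i=\sigma_iK_i\xi'$. Using $(\xi',v')$ in (29) and applying (32), we get $\alpha\|v'\|_{L^2}^2\le cE_2(\pi)\|v'\|_{L^2}$. This bounds $\xi$ and $v$ as in (30). Next use the lift of $\zeta$ in (29). The term containing $\eta$ vanishes, and we get $\|\zeta\|^2_{L^2}\le cE_2(\pi)\|\zeta\|_{L^2}$. This proves (30).

To estimate $\eta$, let $S=[t',t'']$ be contained in some $O_j$. We may assume that $J_j\ne\emptyset$, since otherwise $\eta=0$ on $S$. Put $G=BR^{-1}B^{\mathsf T}$ and define on $S$

$$\hat K(t)=\big(K^jG(K^j)^{\mathsf T}\big)(t')^{-1/2}K^j(t),\qquad\hat N=\hat KG\hat K^{\mathsf T},\qquad T=K_{J_j}\hat K^\dagger,\qquad z=\hat K\xi .$$

Then $K_{J_j}=T\hat K$ and $|\hat N-\mathrm{Id}|\le c(t''-t')$. Right multiplication by $\hat K^\dagger$ is an isomorphism on the row space of $K_{J_j}$, with uniform bounds in both directions. By Lemmas 3.1 and 3.2, $T$ therefore satisfies (T1) and (T2) with constants independent of $S$ and of the $\delta$-solution.

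On $S$ we have $\eta_i=\sigma_iT_iz$ for $i\in J_j$, and the other components of $\eta$ vanish. We omit those components. Eliminating $v$ by (27) gives

$$\dot z=-\hat KG\zeta+\big(\dot{\hat K}+\hat KA-\hat KBR^{-1}M^{\mathsf T}\big)\xi+\hat Ka-\hat KBR^{-1}r .$$

All coefficients here are bounded in $W^{1,\infty}$. By (26), (30), and $E_2\le cE_1$, it follows that

$$\ddot z=\hat NT^{\mathsf T}\eta+e,\qquad\|e\|_{L^1(S)}\le cE_1(\pi).$$

If $t''=1$, we also have $-\dot z(1)=(\hat NT^{\mathsf T}\eta+e)(1)$ with $|e(1)|\le cE_1(\pi)$.

Let $\chi\ge0$ be a smooth function on $S$ that vanishes near $t'$ unless $t'=0$, and near $t''$ unless $t''=1$. Since $\xi(0)=0$, the functions $\chi z$ and $\chi\eta$ satisfy (17) with the forcing term

$$(\hat N-\mathrm{Id})T^{\mathsf T}\chi\eta+\chi e+2\dot\chi\dot z+\ddot\chi z .$$

If $t''=1$, the terminal value of the forcing term is $\big((\hat N-\mathrm{Id})T^{\mathsf T}\chi\eta+\chi e-\dot\chi z\big)(1)$. If $t''<1$, we take the terminal weights and terminal forcing to be zero. When $t''-t'\le\ell$, Theorem 2.2 gives

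$$\|\chi\eta\|_{L^1_\omega}\le c\,(t''-t')\|\chi\eta\|_{L^1_\omega}+c_\chi E_1(\pi),$$

where $c$ does not depend on $\chi$ or $S$. The first term on the right is absorbed once $t''-t'$ is below a fixed threshold. Summing over a fixed partition of unity made of such functions $\chi$, we obtain $\|\eta\|_{L^1_\omega}\le cE_1(\pi)$.

The other terms in (31) are now estimated from (26), (27), and (25), in this order. □

**LEMMA 3.7.** *For every $\pi\in\Pi$, the solution of* (25)–(28) *satisfies*

$$\|\xi\|_{L^\infty}+\|v\|_-+\|\zeta\|_-\le cE_0(\pi).$$

*Proof.* Let $(\xi',v',\zeta',\eta')$ be the solution for data $\pi'=(a',s',r',0,0)$. By (28),

$$\langle\eta,K\xi'\rangle_\omega=\langle\eta',K\xi+b\rangle_\omega .$$

Write (29) twice, with the roles of the two solutions exchanged, and subtract. The result is

$$\langle\zeta,a'\rangle+\langle\xi,s'\rangle_\omega+\langle v,r'\rangle=\langle\zeta',a\rangle+\langle\xi',s\rangle_\omega+\langle v',r\rangle+\langle\eta',b\rangle_\omega+\zeta'(0)^{\mathsf T}y .$$

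Integration by parts gives $|\langle z',z\rangle|\le c\|z'\|_{W^{1,1}}\|z\|_-$. By (31), the right side is therefore at most $cE_1(\pi')E_0(\pi)$.

Taking $a'=r'=0$ and $s'$ arbitrary with $\|s'\|_{L^1_\omega}\le1$ bounds $\|\xi\|_{L^\infty}$. To bound $\|\zeta\|_-$ or $\|v\|_-$, let $a'$ or $r'$ be a unit vector times a monotone Lipschitz approximation of the indicator function of $[0,t]$. Such functions have $W^{1,1}$ norm at most $2$. □

We also need an interpolation inequality. If $z$ has Lipschitz constant $L$, then averaging over an interval of length $h\le1$ gives $\|z\|_{L^\infty}\le2\|z\|_-/h+Lh$. Hence

$$\|z\|_{L^\infty}\le(2+L)\|z\|_-^{1/2}\quad\text{when }\|z\|_-\le1.\tag{33}$$

From now on $\delta$ is fixed. Let $(w_1,\mu_1)$ be an exact $\delta$-solution for $p_1$, and let $\pi$ be the residual (7). By complementarity, $(w_1,\mu_1)$ solves (18)–(21) with $p=p_2$, this $\pi$, $\lambda=\mu_1$, and any $\epsilon>0$. For $\tau\in[0,1]$ put

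$$\pi^\tau=(1-\tau)\pi-\big(0,\,0,\,0,\ c_1\tau(1-\tau)|y|^2\mathbf 1,\ 0\big),\tag{34}$$

where $\mathbf 1=(1,\dots,1)$. We take $c_1=0$ if $\mathcal A(0)=\emptyset$. Otherwise $c_1$ is a common bound for the Hessians $\nabla_{xx}(g_p)_i$ near the reference trajectory.

**LEMMA 3.8.** *There is a neighborhood $V\subset\{p:\operatorname{dist}(p,p_*)\le\delta\}$ of $p_*$ with the following property. Suppose that $p_1,p_2\in V$, $\|w_1-w_*\|_{L^\infty}\le\delta/2$, and $0<\epsilon\le\delta$. Then there are regularized $\delta$-solutions $(w^\tau,\mu^\tau)$, $0\le\tau\le1$, for the data $(p_2,\pi^\tau,\lambda=\mu_1,\epsilon)$ that form a $C^1$ path in $C([0,1])\times L^\infty_\omega$ starting at $(w_1,\mu_1)$. They satisfy*

$$\|x^\tau-x_1\|_{L^\infty}+\|u^\tau-u_1\|_-+\|q^\tau-q_1\|_-\le cE_0(\pi),\tag{35}$$

$$\|w^\tau-w_1\|_{L^\infty}\le cE_0(\pi)^{1/2}\le\delta/4.\tag{36}$$

*Proof.* By smoothness and Lemma 3.2, $\|\pi\|_\Pi\to0$ as $V$ shrinks, uniformly in $(w_1,\mu_1)$. So we may assume that $\|\pi^\tau\|_\Pi\le\delta$. Also $E_0(d\pi^\tau/d\tau)\le cE_0(\pi)$.

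We check the condition $\gamma(0)\le0$. It is automatic when $\mathcal A(0)=\emptyset$, since $\delta$ is small. Otherwise, the initial state is $(1-\tau)x^0_{p_1}+\tau x^0_{p_2}$, and the choice of $c_1$ gives

$$\gamma(0)\le(1-\tau)g_{p_1}(0,x^0_{p_1})+\tau g_{p_2}(0,x^0_{p_2})\le0 .$$

Substitute (21) in (19), and write (18) and (19) in integral form. The system becomes $\mathcal F(w,\tau)=0$, where $\mathcal F$ is a $C^1$ map from an open subset of $C([0,1])\times\mathbf R$ into $C([0,1])$. At a $\delta$-solution, $\nabla_w\mathcal F$ is the sum of a compact operator and the isomorphism

$$(\xi,v,\zeta)\mapsto(\xi,\ M^{\mathsf T}\xi+Rv+B^{\mathsf T}\zeta,\ \zeta).$$

It is injective by Lemma 3.6, and hence invertible. The implicit function theorem gives a $C^1$ path starting at $w_1$.

As long as $\|w^\tau-w_*\|_{L^\infty}\le\delta$, the derivative of $(w^\tau,\mu^\tau)$ solves (25)–(28) with the data $d\pi^\tau/d\tau$. Integrating the estimate of Lemma 3.7 gives (35). Lemma 3.2 and (33) then give (36), after $V$ is shrunk once more. So the path stays within $3\delta/4$ of $w_*$.

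The same argument gives $\|w^\tau-w^{\tau'}\|_{L^\infty}\le c|\tau-\tau'|^{1/2}$. Hence the path has a limit at the right end of any interval on which it is defined. This limit is a $\delta$-solution, at which the implicit function theorem applies again. The path therefore extends to $\tau=1$. □

*Proof of Theorem* 1.1. Consider the endpoints $(w^1,\mu^1)$ of the paths in Lemma 3.8, and let $\epsilon\to0$. By Lemma 3.2, along a sequence $w^1$ converges uniformly to a Lipschitz continuous $\bar w$, and $\mu^1$ converges weakly$^*$ to some $\bar\mu$. Since $\pi^1=0$, the limit satisfies (2)–(4) for $p_2$. It satisfies (5) because $\gamma_i\le c\epsilon$ and $\mu^1_i|\gamma_i|\le c\epsilon$. Thus $(\bar w,\bar\mu)$ is an exact $\delta$-solution for $p_2$, and (35) and (36) hold with $\bar w$ in place of $w^\tau$.

First take $(p_1,w_1)=(p_*,w_*)$. We find that every $p\in V$ has an extremal within $\delta/4$ of $w_*$. Uniqueness and minimality follow from Lemma 3.5, and the bounds follow from Lemma 3.2.

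Now take arbitrary $p_1,p_2\in V$. Since $\|w_1-w_*\|_{L^\infty}\le\delta/4$, Lemma 3.8 applies, and $\bar w=w_2$ by uniqueness. So (35) and (36) become (8) and (9). □

## 4. Lipschitzian stability in $W^{1,1}$.

To prove Theorem 1.2 we extend (30) and (31) to certain nonzero $b$ and $y$. Call $\pi\in\Pi$ *compatible* if $b_i=0$ for every degenerate $i$ and every $i\in\mathcal A(0)$, and if $y=0$ in case $\mathcal A(0)\ne\emptyset$.

**LEMMA 4.1.** *The estimates* (30) *and* (31) *hold for every compatible $\pi$.*

*Proof.* Put $e_1=-y$, and put $e_j=(K^j)^\dagger b_{F_j}$ on $O_j$ for $j>1$. We claim that

$$K_ie_j=b_i\ \text{ on } O_j\quad\text{for all } i\in J_j.\tag{37}$$

For $j=1$, either $J_1=\mathcal A(0)$ is empty or both sides vanish. For $j>1$ and $i\in F_j$, (37) follows from the definition of $e_j$.

Let $j>1$ and $i\in J_j\setminus F_j$. Expand $K_*(t_j)_i$ in the rows of $K_*(t_j)_{F_j}$, and let $F\subset F_j$ be the set of indices with nonzero coefficients. Then $i$ and all elements of $F$ are degenerate, so $b_i=0$ and $b_F=0$. By Lemma 3.1(b), $K_i(t)$ lies in the row space of $K_F(t)$ for every $t\in O_j$. Since $K_Fe_j=b_F=0$, we get $K_ie_j=0=b_i$. This proves (37).

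The function $e=\sum_j\chi_je_j$ thus satisfies $e(0)=-y$ and $K_i(t)e(t)=b_i(t)$ for $i\in I(t)$. By Lemma 3.2, $e\in W^{2,\infty}$ and

$$\|e\|_{W^{2,1}}\le cE_1(\pi),\qquad\|e\|_{H^1}\le cE_2(\pi).$$

Now $(\xi+e,v,\zeta,\eta)$ solves (25)–(28) with the data

$$(a+\dot e-Ae,\ \ s-Qe,\ \ r-M^{\mathsf T}e,\ \ 0,\ \ 0),$$

and Lemma 3.6 completes the proof. □

*Proof of Theorem* 1.2. Under the compatibility condition, the residual (7) is compatible. Moreover $c_1|y|^2=0$ in (34), so $d\pi^\tau/d\tau=-\pi$. By Lemma 4.1, the derivative of the path in Lemma 3.8 satisfies (30) and (31), uniformly in $\tau$ and $\epsilon$.

The functions $x^\tau$, $\dot x^\tau$, $u^\tau$, and $q^\tau$ are $C^1$ in $\tau$ with values in $C([0,1])$. The total variation of an integral over $\tau$ is at most the integral of the total variations. Hence (10) and (11) hold with $(w^1,\mu^1)$ in place of $(w_2,\mu_2)$.

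Let $\epsilon\to0$ as in the proof of Theorem 1.1. Then $w^1\to w_2$ and $\dot x^1\to\dot x_2$ uniformly, and $\mu^1$ converges weakly$^*$ to some $\mu_2\in\Lambda_{p_2}(w_2)$. Total variation is lower semicontinuous under uniform convergence, and the $L^1_\omega$ norm is lower semicontinuous under weak$^*$ convergence. The limits $\dot x_2$, $u_2$, $q_2$ are Lipschitz continuous, so the variation of each difference equals the $L^1$ norm of its derivative. This gives (10) and (11). □

## 5. Examples.

In each example $\dot x=u$, the cost is $\frac12|u|^2$ plus a linear function of $x$, and the constraints are affine. Hence $q=-u$, the second-order condition holds, and an extremal is the unique minimizer. The stated solutions are verified by substitution in (2)–(5).

*Example* 5.1. For $p\in[0,1)$, minimize $\int_0^1(\frac12u^2-x)\,dt$ subject to $x(0)=-p^2/2$ and $x\le0$. The solution is $u=(p-t)_+$, with $\mu=1$ on $(p,1)$ and $\mu=0$ elsewhere.

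At $p_*=1/2$, Theorem 1.2 applies, and

$$\|\dot u_1-\dot u_2\|_{L^\alpha}=\|\mu_1-\mu_2\|_{L^\alpha}=|p_1-p_2|^{1/\alpha}.$$

So $W^{1,1}$ in (10) cannot be replaced by $W^{1,\alpha}$ for any $\alpha>1$, even for analytic data and one constraint.

At $p_*=0$, the constraint is active initially. The controls for $p$ and for $0$ differ by $p$ in $L^\infty$, while $E_0=E_1=p^2/2$. Thus the exponent in (9) is sharp, and the second part of the compatibility condition cannot be omitted.

*Example* 5.2. Keep the same cost, with $x(0)=-1/8$ and the two constraints

$$x\le0,\qquad x+\vartheta(t-3/4)\le\theta .$$

Here $p=(\vartheta,\theta)$ and $p_*=0$. Constant rank holds and $\mathcal A(0)=\emptyset$, but both constraints are degenerate. For small $\vartheta>0$ and $\theta\in\{0,\vartheta^2\}$, put $t_0=3/4+\theta/\vartheta-\vartheta/2$. Then

$$u=(1/2-t)_+-\min\{\vartheta,(t-t_0)_+\}.$$

The first multiplier equals $1$ on $(1/2,t_0)$. The second equals $1$ on $(t_0+\vartheta,1)$ and $\vartheta$ at $t=1$. Both vanish elsewhere.

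Changing $\theta$ from $0$ to $\vartheta^2$ produces a residual with $E_0=E_1=E_2=\vartheta^2$ and moves $t_0$ by $\vartheta$. The control changes by $\vartheta$ in $L^\infty$ and by $\sqrt{2/3}\,\vartheta^{3/2}$ in $L^2$. So (9) is also sharp when $\mathcal A(0)=\emptyset$, and both (10) and (11) can fail if a degenerate constraint depends on $p$. In particular, the $L^2$ estimate of [4] does not hold under the hypotheses of Theorem 1.1 alone.

*Example* 5.3. Let $x=(x^{(1)},x^{(2)})$ and $p=(\vartheta,\theta)$, with $p_*=0$. Minimize $\int_0^1(\frac12|u|^2-x^{(1)}-\vartheta x^{(2)})\,dt$ subject to

$$x(0)=(-1/8,0),\qquad x^{(1)}\le0,\qquad x^{(1)}+\vartheta x^{(2)}\le\theta .$$

All hypotheses of Theorem 1.1 hold except (C3). Let $\vartheta>0$.

For $\theta=\vartheta^2$, the second constraint is inactive and $x^{(2)}=\vartheta(t-t^2/2)$. For $\theta=0$, the first constraint is inactive and

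$$x=x(0)+\tfrac12\big(t_0^2-(t_0-t)_+^2\big)(1,\vartheta),\qquad t_0=\tfrac12(1+\vartheta^2)^{-1/2}.$$

The two values of $x^{(2)}(1)$ differ by at least $3\vartheta/8$, while $E_0=\vartheta^2$. So (8) can fail without (C3).

## 6. Remarks.

The closest earlier result is that of Dontchev and Hager [4]; related $L^2$ estimates are due to Malanowski [14]. Malanowski [15] later weakened coercivity by taking the strongly active constraints into account, and our second-order condition follows that idea. Bonnans and Hermant [1] analyzed stability and sensitivity for one first-order constraint with finitely many junction points, and Hermant [9] treated a second-order constraint. These papers all assume linear independence of the active constraints. We know of no earlier Lipschitz estimate for (1) under a constant rank condition, and of no earlier estimate of the form (10) for an arbitrary contact set.

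Theorem 4.1 of [4] gives a Lipschitz estimate in $L^\infty$ under a contact separation condition. Estimate (10) needs no such condition and controls a stronger norm of the solution. It also uses a stronger norm of the residual, so it does not formally contain that theorem. For data that are Lipschitz in $p$ in the $C^2$ norm, both right sides are bounded by a multiple of $\operatorname{dist}(p_1,p_2)$. We have not treated control constraints or state constraints of higher order.

The constant rank condition in nonlinear programming is due to Janin [10]. Liu [13] and Ralph and Dempe [16] combined it with the Mangasarian–Fromovitz condition and a strong second-order condition to obtain Lipschitz continuity of primal solutions. Robinson [17] showed that this continuity can fail under the last two conditions alone, and Example 5.3 is in the same spirit. Example 5.2 shows that the finite-dimensional theorem does not carry over to the control, while Theorem 1.1 shows that it does carry over to the state.

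The function $\Psi$ in Lemma 2.1, a maximum of squared projections plus constants depending on the rank, is modeled on the Lyapunov functions and invariant sets used for polyhedral Skorokhod maps and stop operators. See Dupuis and Ishii [5], Desch and Turi [3], Krejčí [11], and Krejčí and Vladimirov [12]. Those works concern first-order evolution problems with fixed normals, whereas Lemma 2.1 concerns a second-order boundary value problem with moving normals. For one scalar constraint, Theorem 2.2 is an $L^1$ estimate of the type of Brezis and Strauss [2]. Its independence of the weights parallels Stewart's bound for scaled projections [18].

Lipschitz continuity of the control in time was proved by Hager [7] under linear independence, and by Galbraith and Vinter [6] under positive independence. Lemma 3.2 is a version of these results that is uniform in the regularization. Lemma 3.4 plays the role of [4, Lemma 3.6]. The shift by $\lambda$ in (21) is borrowed from the method of multipliers; see [8].
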